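# Bayesian Dirichlet mixtures for multivariate extremes: a triple-logarithmic threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The re-parametrized Dirichlet mixture model for angular measures comes with a prior that generates the components one at a time, around a moving center of mass. It is asked how close to the boundary of the simplex one observation must be in order to overrule all the others. The prior is taken without upper truncation bounds, and with its two concentration hyper-parameters equal and larger than one, as they are by default. In any dimension, let a sample of size $n$ from a finite Dirichlet mixture be completed by one angle whose first coordinate $z_1$ tends to zero, the others staying above $1/(2d)$. The posterior remains weakly consistent if and only if $\log\log\log(1/z_1)=o(n)$. As a consequence, it is almost surely inconsistent at some angular densities that are smooth and positive inside the simplex. In the bi-variate case, under an entropy condition, consistency holds whenever $\log\log\log(1/\min_i W_i)$ has an integrable positive part, and no moment of smaller order suffices. The Kullback-Leibler condition, in contrast, requires a single logarithm to be integrable.

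*Keywords:* multivariate extremes, mixture models, posterior consistency, outliers, stick-breaking

## 1. Introduction

Dependence between extremes is described by an angular measure, which is a probability measure on the unit simplex with mean at the centroid. Boldi and Davison (2007) modeled it by finite mixtures of Dirichlet distributions. Sabourin and Naveau (2013) removed the constraint on the mean by generating the components in turn, each one displacing the center of mass of those that remain. Their prior draws each mean vector around the current center of mass, and tunes each displacement to the number of components still to come. They observe that the likelihood becomes very sensitive when angles lie near the boundary. This raises a question: how close to the boundary must one angle be to outweigh $n$ others?

The available consistency theorems do not answer it. Sabourin and Naveau (2013) prove weak consistency on the Kullback-Leibler (KL) closure of the model, using the theorem of Schwartz (1965), and point out that this argument does not cover all angular densities. The results of Padoan and Rizzelli (2022) for Bernstein priors on angular measures also rest on KL support. So do those of Wu and Ghosal (2008) for general kernels and of Bariletto and Walker (2026) for Gaussian mixtures. In the present model, the KL condition forces $\log(1/\min_iW_i)$ to be integrable.

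On the negative side, Freedman (1963) and Freedman and Diaconis (1983) constructed inconsistent posteriors on the integers. We borrow from them the idea that rare observations, placed along a lacunary sequence, can select a rigid part of a hierarchical prior. Linero (2026) analyzes a related failure for mixtures of Dirichlet processes, which is caused by the absence of ties. The inconsistency results of Miller and Harrison (2014) and Cai et al. (2021) for kernel mixtures concern the number of components, and not the fitted distribution.

We show that the untruncated prior of Sabourin and Naveau can miss the distribution itself, and we locate the threshold, which involves three logarithms. The prior and the assumptions on its hyper-parameters are recalled in section 2. Section 3 gives the threshold for one angle approaching a facet, in any dimension. Section 4 deduces inconsistency for independent data, and proves a matching positive result in dimension two, under an entropy condition. The scope of the results is discussed in section 5. Proofs are gathered in the appendices.

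## 2. Background and notations

### 2.1. Angular measures and Dirichlet mixtures

Let $\mathbf S_d$ be the unit simplex of $\mathbb R^d$, $d\ge2$. A probability measure $H$ on $\mathbf S_d$ is *angular* if $\int w_i\,dH=1/d$ for all $i$. The Dirichlet density with mean $\mu$ and concentration $\nu$ is
$$\mathrm{diri}(w\mid\alpha)=\frac{\phi_\alpha(w)}{\prod_i w_i},\qquad \phi_\alpha(w)=\frac{\Gamma(\nu)}{\prod_i\Gamma(\alpha_i)}\prod_i w_i^{\alpha_i},\qquad \alpha=\nu\mu .$$
The factor $\prod_iw_i$ cancels from Bayes' formula, so likelihoods may be computed with $\phi_\alpha$. A posterior is *weakly consistent* at $H_0$ if, almost surely, its mass on every weak neighborhood of $H_0$ tends to one.

### 2.2. Prior definition (Sabourin and Naveau, 2013)

The prior $\Pi$ is that of section 3.2 in Sabourin and Naveau (2013). We take $k_{\max}=\nu_{\max}=\infty$ and $e_{\max}=1$, as their definition allows. We assume throughout that
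$$\chi_\mu=\chi_e=\chi>1,\qquad \bar e:=e_{\rm mean.max}\in[1/2,1),\qquad 0<\nu_{\min}\le1/2 .$$
Their default values are $\chi=1.1$, $\bar e=0.99$ and $\nu_{\min}=e^{-2}$.

The number of components has law $(1-q)q^{k-1}$, with $0<q<1$. The concentrations are independent of everything else and i.i.d., with a log-normal law restricted to $[\nu_{\min},\infty)$.

It is convenient to number the components backwards. Start from the *state* $\gamma^k=(1/d,\dots,1/d)$, with remaining weight $\rho_k=1$. For $j=k-1,\dots,1$, *step* $j$ draws $\mu^j$ from the Dirichlet law with parameter $\chi\gamma^{j+1}/\min_i\gamma_i^{j+1}$. Put
$$S_j=\max_i\,\mu_i^j/\gamma_i^{j+1}-1,$$
which is $1/T_{k-j}$ in the original notation. The eccentricity $e_j$ then follows the $\mathrm{Beta}(a',a)$ law with mean $\min(S_j/j,\bar e)$ and $\min(a',a)=\chi$. Thus $\chi\le a'\le\chi\bar e/(1-\bar e)$, with $a'=\chi$ if $S_j\le j/2$, and
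$$a=a(j,S_j),\qquad a(j,S)=\chi\max(1,\,j/S-1).$$
With $t_j=e_j/S_j$, the new state, the remaining weight and the weight of component $j$ are
$$\gamma^j=\gamma^{j+1}+t_j(\gamma^{j+1}-\mu^j),\qquad \rho_j=\frac{\rho_{j+1}}{1+t_j},\qquad p_j=t_j\rho_j .$$
The last component has mean $\mu^0=\gamma^1$ and weight $p_0=\rho_1$. So $\rho_j$ and $\gamma^j$ are the total weight and the center of mass of the last $j$ components. We write $h$ for the resulting density and $H$ for its law. Setting $\xi_j=-\log(1-e_j)$, we have
$$e^{-\xi_j}\gamma_i^{j+1}\le\gamma_i^j\le(1+t_j)\gamma_i^{j+1},\qquad t_j\le\xi_j/S_j . \tag{1}$$
The first inequality is an equality for the coordinate that achieves $S_j$.

### 2.3. Further notations

Closeness to the boundary is measured by
$$R(w)=\max\{1,\log(1/\min_iw_i)\},\qquad L(w)=\max\{1,\log R(w)\},\qquad r(w)=\log L(w).$$
For $u,\eta\in(0,1/2)$, the set $F(u,\eta)=\{H: H(\min_iw_i\le u)\ge\eta\}$ is weakly closed. For fixed $\eta$ and small $u$, it does not contain a given measure that has a density.

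Let $0<\delta\le1/4$. A finite positive combination $f=\sum_{l\le N}\pi_l\,\mathrm{diri}(\cdot\mid\nu_l\mu_l)$ is *$\delta$-admissible* if all $\nu_l\ge1$ and $\int w_if\le(1-2\delta)/d$ for all $i$. Its *cost* is
$$\mathcal C(f)=\sum_{l\le N}\Big\{1+\log(1/\pi_l)+\log(1/\min_i\mu_{l,i})+\log^2\nu_l\Big\}.$$

The positive constants $c,C$ depend only on $d$ and the hyper-parameters, and may change from line to line. The same holds for the constants implied by $\asymp$. The constants $c_\delta,C_\delta$ may also depend on $\delta$.

## 3. Influence of a single angle

A *facet point* is an interior point $z$ with $z_i\ge1/(2d)$ for $i\ge2$. For small $z_1$, it satisfies $r(z)=\log\log\log(1/z_1)$.

**Theorem 1.** *Let $W_1,W_2,\dots$ be i.i.d. from an angular density $h_0$ that is a finite Dirichlet mixture. Let $\Pi_{n,z}$ be the posterior given $W_{1:n}$ and a facet point $z$.*

*(a) If $r(z_n)\to\infty$ and $r(z_n)=o(n)$, then $\Pi_{n,z_n}$ is weakly consistent at $h_0$.*

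*(b) For every $\epsilon>0$ there is $\eta>0$, not depending on $h_0$, such that for every $u\in(0,1/2)$,*
$$\sup_{n\le r(z)/\epsilon}\mathbb E\,\Pi_{n,z}\big(F(u,\eta)^c\big)\longrightarrow0\qquad\text{as } r(z)\to\infty .$$

*In particular, when $r(z_n)\to\infty$, consistency holds if and only if $r(z_n)=o(n)$.*

In case (b), one observation makes the posterior put a fixed share of the angular mass arbitrarily close to the boundary.

The reason, informally, is as follows. To account for $z$, some mean vector needs a first coordinate of order $e^{-L}$, where $L=L(z)$. Drawing such a vector directly has probability about $e^{-\chi L}$. But the state may also travel towards the facet. The event $S_j\ge j/2$ has probability about $e^{-\chi j/2}$, and on this event $\xi_j$ has an exponential tail with the same rate $\chi$. Each additional step of this kind offers about $L$ more ways of dividing the distance, so it is profitable as long as $j\lesssim(2/\chi)\log L$. The posterior therefore places of the order of $r(z)$ components near the facet. The prior resists giving them a small total weight, at an exponential rate proportional to $r(z)$.

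The precise statement is the following (see Appendix B).

**Proposition 1.** *Let $z$ be a facet point, with $r=r(z)$ large enough depending on $\delta$. For $u,\eta\in(0,1/2)$, and every $\delta$-admissible $f$ with at most $r$ components,*
$$\Pi\big(F(u,\eta)^c\mid z\big)\le e^{Cr}\big\{(2\eta)^{cr}+u^{-\chi}e^{-cr^2}\big\}, \tag{2}$$
$$\Pi\big(h\ge(1-\delta)f\mid z\big)\ge\exp\{-C_\delta(r+\mathcal C(f))\}. \tag{3}$$

## 4. Model consistency

From now on, $\Pi_n$ is the posterior given an i.i.d. sample of size $n$ from an angular density $h_0$.

### 4.1. Inconsistency in arbitrary dimension

**Theorem 2.** *Let $d\ge2$, and let $\varphi\ge0$ be continuous on $[0,\infty)$ with $\varphi(t)=o(t)$ at infinity. There is an angular density $h_0$, positive and infinitely differentiable inside the simplex, such that $\int\varphi(r)h_0<\infty$ and*
$$\liminf_n\Pi_n(\mathcal U)=0\quad\text{almost surely}$$
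*for some weak neighborhood $\mathcal U$ of $h_0$. If $d=2$, the function $w_1w_2R\,h_0$ is bounded.*

The proof is in Appendix B.

### 4.2. The bi-variate case

**Theorem 3.** *Let $d=2$, and let $h_0$ be an angular density such that*
$$\int h_0\log_+(w_1w_2R\,h_0)<\infty . \tag{4}$$
*If $\int r\,h_0<\infty$, then $\Pi_n$ is weakly consistent at $h_0$.*

Near an end point, $w_1w_2Rh_0$ is comparable to the density of $L(W)$ on that side. Condition (4) therefore excludes only very sharp spikes on the $\log\log$ scale. The densities of Theorem 2 satisfy (4), so $r$ cannot be replaced in Theorem 3 by any function of smaller order.

Theorem 3 covers the whole KL closure. Indeed, under a finite mixture $h$, the variable $R$ has an exponential moment and $w_1w_2Rh$ is bounded. Hence $KL(h_0,h)<\infty$ implies both (4) and $\int Rh_0<\infty$. The density proportional to $1/(w_1w_2R^2)$ is covered too, although it is at infinite KL divergence from every mixture.

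Under the assumptions of Theorem 3, the sample may contain many angles very close to either end, at many different scales. The main point is that these angles do not prevent the posterior from fitting the others (see Appendix C).

**Proposition 2.** *Let $d=2$ and fix $\delta$. Let $z_1,\dots,z_m$ be interior points, depending on $n$, with $L(z_i)\ge n^{1/3}$ and $\sum_ir(z_i)=o(n)$. Let $f_n$ be $\delta$-admissible with $\mathcal C(f_n)=o(n)$. Then*
$$\Pi\big(h\ge(1-\delta)f_n\mid z_{1:m}\big)\ge e^{-o(n)} .$$

## 5. Discussion

The inconsistency in Theorem 2 occurs for a prior designed for computational convenience. It comes from the tuning of the eccentricities, whose purpose is to balance the weights. The practical message is nevertheless reassuring. Already $r=2$ corresponds to a coordinate near $e^{-1618}$, and in dimension two consistency extends far beyond the KL closure.

The results do not concern the prior truncated at $k_{\max}=15$ and $\nu_{\max}=5000$, whose support is not weakly dense. The moment in Theorem 3 is sharp among moment conditions, but we do not claim that it is necessary at each individual density. We have not proved Theorem 3 for $d\ge3$, where several coordinates of the state can approach zero together. The case $\chi_\mu\ne\chi_e$ is also left open.

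## Appendix A. Preliminary estimates

### Appendix A.1. Dirichlet kernels

**Lemma 1.** *Let $\alpha=\nu\mu$ and $KL(\mu,w)=\sum_i\mu_i\log(\mu_i/w_i)$.*

*(a) $\phi_\alpha(w)\le C\nu^{d-2}(\min_i\alpha_i)e^{-\nu KL(\mu,w)}$. If $\nu\le2$, then $\phi_\alpha(w)\ge c\prod_i\alpha_iw_i^{\alpha_i}$.*

*(b) $\nu^{-d}\phi_{\nu\mu}(w)$ is non-increasing in $\nu$.*

*(c) If $e^{-\zeta}\alpha\le\tilde\alpha\le\alpha$ coordinate-wise, then $\phi_{\tilde\alpha}\ge e^{-d\zeta(1+\nu)}\phi_\alpha$.*

*Proof.* We have $\phi_\alpha(w)=\phi_\alpha(\mu)e^{-\nu KL(\mu,w)}$ and $v^ve^{-v}/\Gamma(v)\asymp\min(v,\sqrt v)$. This gives the upper bound in (a). The lower bound follows from $1/\Gamma(v)\asymp v$ on $(0,2]$. The inequalities $\log v-1/v\le\Gamma'(v)/\Gamma(v)\le\log v$ give
$$\partial\log\phi_\alpha(w)/\partial\log\alpha_i\le\alpha_i\log(w_i/\mu_i)+1 .$$
These bounds sum to at most $d$, and each is at most $\nu+1$. This proves (b) and (c). □

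### Appendix A.2. One step of the prior

The bounds below are conditional on the past and uniform in the current state $\gamma$. The index $j$ is dropped from $\mu,S,t,\xi$.

**Lemma 2.** *We have $\mathbb P(S>y)\le C(1+y)^{\chi-1}e^{-\chi y}$ for $y\ge0$, and $\mathbb E(\mu_1/\gamma_1)^{-s}\le C/(\chi-s)$ for $0\le s<\chi$. If $\gamma_1=\min_i\gamma_i$, the density of $\mu_1/\gamma_1$ is $\asymp y^{\chi-1}(1-\gamma_1y)^{\chi/\gamma_1-\chi-1}$.*

*Proof.* Put $\kappa=\chi/\min_i\gamma_i$ and $\beta=\kappa\gamma_i$. Both $\beta$ and $\kappa-\beta$ are at least $\chi$. The density of $\mu_i/\gamma_i$ is
$$\frac{\Gamma(\kappa)\gamma_i^\beta}{\Gamma(\beta)\Gamma(\kappa-\beta)}\,y^{\beta-1}(1-\gamma_iy)^{\kappa-\beta-1}\le C\sqrt\beta\;y^{-1}(e^2ye^{-y})^\beta ,$$
where we used $\Gamma(\kappa)/\Gamma(\kappa-\beta)\le\kappa^\beta$. For $y$ above an absolute constant, the right side is at most $Cy^{\chi-1}e^{-\chi y}$, whatever $\beta\ge\chi$. This gives the tail bound. The negative moment is at most $\beta^s\Gamma(\beta-s)/\Gamma(\beta)\le C/(\chi-s)$. The last claim is the case $\beta=\chi$. □

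Given $S$, the densities of $\xi$ and $t$ are respectively
$$\asymp a^{a'}(1-e^{-v})^{a'-1}e^{-av}\qquad\text{and}\qquad\asymp(aS)^{a'}t^{a'-1}(1-tS)^{a-1}. \tag{A.1}$$
Since $aS\ge1/2$ and $a\le\chi+\chi j/S$, the density of $t$ is at least
$$c_\delta\min(t,1)^Ce^{-C_\delta jt}\qquad\text{when } tS\le1-\delta . \tag{A.2}$$
Moreover $-\partial_v\log B(a',v)\le\lceil a'\rceil/v$, so that
$$\mathbb E(e^{s\xi}\mid S)=\frac{B(a',a-s)}{B(a',a)}\le(1-s/a)^{-C},\qquad0\le s<a . \tag{A.3}$$

**Lemma 3.** *Let $b_j=j^{\chi-1}e^{-\chi j/2}$. For $0<\epsilon\le\chi$ and $0\le\vartheta\le\chi j/4$,*
$$\mathbb E\,e^{(\chi-\epsilon)\xi+\vartheta t}\le e^{C(1+\vartheta)/j}(1+Cb_j/\epsilon).$$

*Proof.* If $S\le j/4$, then $\chi+\vartheta/S\le2a/3$. By (1) and (A.3), the conditional moment given $S$ is at most $e^{C\vartheta/j}(1+CS/j)$, and $\mathbb ES\le C$.

If $S>j/4$, then $t\le4/j$ and $a\le3\chi$. By (A.1), the conditional moment is at most $Ce^{4\vartheta/j}/(a-\chi+\epsilon)$. Apart from the factor $e^{4\vartheta/j}$, the range $j/4<S<j/2-1$ contributes at most $Cj\,\mathbb P(S>j/4)\le C/j$, since there $a-\chi\ge c/j$. The remaining range contributes at most $Cb_j/\epsilon$, by Lemma 2. □

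### Appendix A.3. Lower bounds on the prior

**Lemma 4.** *Let $f$ be $\delta$-admissible with $N$ components. Given $k>N$, the following event has probability at least $\exp\{-C_\delta(k+\mathcal C(f))\}$: the first $N$ weighted components sum to at least $(1-\delta)f$, and they leave a weight $\rho$ and a state $\gamma$ with $\rho\gamma_i\ge\delta/d$ for all $i$.*

*Proof.* Let $\zeta_l=\delta/\{4d(1+\nu_l)\}$. Require the $l$-th component drawn to have its parameter between $e^{-\zeta_l}\nu_l\mu_l$ and $\nu_l\mu_l$, and its weight in $[\pi_l,(1+\delta/4)\pi_l]$. Lemma 1(c) gives the domination.

These components contribute at most $(1-\delta)/d$ to each moment, so $\rho\gamma_i\ge\delta/d$ throughout. In particular, each step has $1-e_j\ge\delta/d$ and $\pi_l\le t_j\le2\pi_l/\delta$, and the Dirichlet parameters of the prior are at most $C_\delta$. The condition on the parameter therefore has probability at least $c_\delta\zeta_l^d\,e^{-C\log^2\nu_l}(\min_i\mu_{l,i})^{C_\delta}$. By (A.2), the condition on the weight has probability at least $c_\delta\pi_l^Ce^{-C_\delta k\pi_l}$. Multiply over $l$. □

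Call $\log(1/\gamma_1)$ the *depth* of the state.

**Lemma 5.** *(a) Let $\sigma\ge2d$ and $\gamma_1=\min_i\gamma_i\le\sigma^{-2}$. Let $E_\sigma$ be the event that $\mu_1/\gamma_1-1\in[\sigma,\sigma+1]$ and $\mu_i\le d\gamma_i$ for $i\ge2$. Then*
$$\mathbb P(E_\sigma,\ \xi\in dv)\ge c\,\sigma^{\chi-1}e^{-\chi\sigma-a(j,\sigma)v}\min(v,1)^C\,dv .$$
*On $E_\sigma$, the depth increases by $\xi$ and $t\le(1-e^{-\xi})/\sigma$. The first coordinate stays the smallest, and the others are at most halved.*

*(b) Let $\min_i\gamma_i\ge\delta$ and $D\ge\log(1/\gamma_1)+1/10$. There is $N'=N'(D,J,\delta)\le3+\log J$ such that $N'$ consecutive steps of indices at most $J$ reach depth $D$ with density at least $e^{-C_\delta J-\chi D}$. This holds on an event where $\sum t_j\le C_\delta$, the other coordinates stay above $\delta2^{-N'}$, and the first coordinate ends as the smallest if $D\ge C_\delta$.*

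*Proof.* (a) By Lemma 2, the condition on $\mu_1$ has probability at least $c\sigma^{\chi-1}e^{-\chi\sigma}$. The ratios $\mu_i/(1-\mu_1)$, $i\ge2$, are independent of $\mu_1$. By Markov's inequality, they are all at most $d$ times their means with probability at least $1/d$, and this gives the other conditions. On $E_\sigma$ we have $S=\mu_1/\gamma_1-1\ge2d$. The claims follow from (1) and (A.1).

(b) With probability at least $c_\delta$, we have $\mu_i\in[\gamma_i/4,\gamma_i/2]$ for all $i\ge2$. Then $S\ge\delta/2$, the depth increases by $\xi$, and the other coordinates increase. By (A.1), such a step realizes any $\xi\in[1/10,C_\delta]$ with density at least $e^{-C_\delta J}$.

Choose $D_0=D_0(\delta)$ with $e^{-D_0}\le\min\{\delta/2,(2d)^{-2}\}$. If $D\le D_0+2$, one such step suffices. Otherwise, use it to enter $[D_0,D_0+1]$, and put $D_l=D_0+2l$ and $\sigma_l=e^{D_l/2}$. From $[D_l,D_l+1]$, apply (a) with $\sigma_l$. Go to $D$ if $D\le D_l+4$ or $\sigma_l\ge J$, and to $[D_{l+1},D_{l+1}+1]$ otherwise.

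A step with $\xi\in[1,4]$ costs a factor $\exp\{-C(\sigma_l+J/\sigma_l)\}$. A final step with $\sigma_l\ge J$ costs $e^{-C_\delta J-\chi D}$. The claims follow because $\sigma_l$ grows geometrically. □

### Appendix A.4. Tests

The next lemma is the testing step of Schwartz (1965).

**Lemma 6.** *For every weak neighborhood $\mathcal U$ of $h_0$ there are $c_0,C_1>0$ with the following property. If $\|h_1-h_0\|_1\le c_0$, if $W_{1:n}$ is i.i.d. from $h_1$, and if $\Pi'$ is any prior, then*
$$\int_{\mathcal U^c}\prod_{j\le n}\frac h{h_1}(W_j)\,d\Pi'\le e^{-c_0n}$$
*outside an event of probability at most $C_1e^{-c_0n}$.*

*Proof.* We may assume that $\mathcal U$ is defined by finitely many bounded continuous functions. By Hoeffding's inequality, their empirical means give a test of $h_1$ against $\mathcal U^c$ whose errors are exponentially small, uniformly. Apply Fubini's theorem and Markov's inequality on the acceptance region. □

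## Appendix B. One angle near a facet

### Appendix B.1. Proof of Proposition 1

Write $R,L,r$ for their values at $z$. Let $J$ be the largest integer with $b_JL\ge J$, so that $J\sim2r/\chi$. Put
$$J'=\lfloor J/2\rfloor,\qquad\epsilon=J/L,\qquad s=\chi-\epsilon,\qquad A=e^{-\chi L}\prod_{j\le J}\frac{b_j}\epsilon .$$
We have $b_j/\epsilon\ge b_j/b_J\ge c$ for $j\le J$, and $\sum_{j>J}b_j/\epsilon\le C$. Therefore, up to a factor $e^{CJ}$, any product of terms $1+Cb_j/\epsilon$ is bounded by the product of the corresponding $b_j/\epsilon$ with $j\le J$. Also,
$$\prod_{j\le J'}\frac{b_j}\epsilon\ge e^{cJ^2},\qquad\prod_{J'<j\le J}\frac{b_j}\epsilon\ge e^{cJ^2}. \tag{B.1}$$
We normalize the likelihood as $\Lambda=R\sum_lp_l\phi_{\alpha^l}(z)$, where $\alpha^l$ is the parameter of component $l$.

*Upper bounds.* We have $KL(\mu,z)\ge\mu_1(\log\mu_1+R-1)$. If $\mu_1\ge e^{1-R/2}$, this gives $\nu KL(\mu,z)\ge R\alpha_1/2$. Otherwise $R\alpha_1\le2\nu$. In both cases, Lemma 1(a) yields $R\phi_\alpha(z)\le C(1+\nu)^C(R\alpha_1)^{-s}$. After integrating out the concentrations, $\Lambda$ is thus bounded by
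$$Ce^{-\chi L+J}\sum_l(\mu_1^l)^{-s}.$$
By (1),
$$(\mu_1^l)^{-s}\le d^s\,(\mu_1^l/\gamma_1^{l+1})^{-s}\exp\Big(s\sum_{l<j<k}\xi_j\Big). \tag{B.2}$$
By Lemmas 2 and 3, the expectation of (B.2) given $k$ is at most $C\epsilon^{-1}k^C\prod_{l<j<k}(1+Cb_j/\epsilon)$. Since $\epsilon^{-1}\le e^{CJ}$, summing over $l$ and $k$ gives
$$\int\Lambda\,d\Pi\le Ae^{CJ}. \tag{B.3}$$

To bound the integral over $F(u,\eta)^c$, we split it into three parts.

- For the terms $l\ge J'$, the first product in (B.1) is missing. They contribute at most $Ae^{CJ-cJ^2}$.

- For the terms $l<J'$, consider the events $\{k\le J'\}$ and $\{k>J',\gamma_1^{J'}>u/2\}$. On the second one, start (B.2) from the state $\gamma^{J'}$, with $(2/u)^s$ in place of $d^s$. In both cases the second product in (B.1) is missing, and the contribution is at most $u^{-\chi}Ae^{CJ-cJ^2}$.

- If $k>J'$ and $\gamma_1^{J'}\le u/2$, Markov's inequality gives $H(w_1\le u)\ge\rho_{J'}/2$. Outside $F(u,\eta)$ we then have $\rho_{J'}<2\eta$, so that
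$$1\le(2\eta)^\vartheta\exp\Big(\vartheta\sum_{j\ge J'}t_j\Big),\qquad\vartheta=\chi J'/4 .$$
Insert this factor in (B.2). By Lemma 3, the bound given $k$ is multiplied by at most $(2\eta)^\vartheta(Ck/J)^{CJ}\le(2\eta)^\vartheta e^{CJ}q^{-k/2}$. This is still summable against $q^k$.

Altogether,
$$\int_{F(u,\eta)^c}\Lambda\,d\Pi\le Ae^{CJ}\big\{(2\eta)^{cJ}+u^{-\chi}e^{-cJ^2}\big\}. \tag{B.4}$$

*Lower bound.* Let the first steps realize the event of Lemma 4. Then use Lemma 5(b) to reach a depth $D\in[3\log J,3\log J+1]$. Choose $k\le2(r+J)$ so that exactly $J$ steps remain. So far the probability, including that of $k$, is at least $\exp\{-C_\delta(r+\mathcal C(f))\}$.

For $j=J,\dots,1$, apply Lemma 5(a) with $\sigma=\max(j/2,2d)$. Then $\xi_j$ has density at least $cb_je^{-\chi v}$ on $v\ge1$. The set
$$\Big\{v\in[1,\infty)^J:\ D+\sum_jv_j\in[L,L+1]\Big\}$$
has volume at least $(L/2)^{J-1}/(J-1)!\ge e^{-CJ}\epsilon^{-J}$. The vector $(\xi_j)$ therefore falls in it with probability at least $Ae^{-CJ}$.

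On this event $\mu_1^0\asymp1/R$, while $p_0$ and the other coordinates of $\mu^0$ exceed $e^{-C_\delta J}$. If the last concentration lies in $[1,2]$, Lemma 1(a) gives $\Lambda\ge e^{-C_\delta J}$. Hence
$$\int_{\{h\ge(1-\delta)f\}}\Lambda\,d\Pi\ge A\exp\{-C_\delta(r+\mathcal C(f))\}. \tag{B.5}$$

Now (3) follows from (B.3) and (B.5). To obtain (2), divide (B.4) by (B.5), taking $\delta=1/4$ and $f$ equal to half the uniform density. □

### Appendix B.2. Proof of Theorem 1

Let $\mathbf 1_i$ be the $i$-th unit vector. By the identity $\mathrm{diri}(\cdot\mid\alpha)=\sum_i\mu_i\,\mathrm{diri}(\cdot\mid\alpha+\mathbf 1_i)$, we may assume that the concentrations of $h_0$ are at least one. Then $f=(1-2\delta)h_0$ is $\delta$-admissible, and (3) gives
$$\int\prod_{j\le n}\frac h{h_0}(W_j)\,d\Pi(\cdot\mid z)\ge(1-3\delta)^n\exp\{-C_\delta(r+\mathcal C(f))\}.$$
For (a), apply Lemma 6 with $\Pi'=\Pi(\cdot\mid z_n)$ and take $\delta$ small.

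For (b), take $\delta=1/4$. By Fubini's theorem,
$$\mathbb E\,\Pi_{n,z}\big(F(u,\eta)^c\big)\le4^{r/\epsilon}e^{C(r+\mathcal C(f))}\,\Pi\big(F(u,\eta)^c\mid z\big).$$
By (2), this tends to zero as soon as $c\log\{1/(2\eta)\}>2C+\epsilon^{-1}\log4$. This condition does not involve $h_0$. □

### Appendix B.3. Proof of Theorem 2

We choose integers $n_1\ge2$ and $n_{l+1}\ge4n_l$ recursively. Let $\beta_l=\exp(-e^{n_l})$, and let $f_l$ be the average of $\mathrm{diri}(\cdot\mid\beta_l,1,\dots,1)$ over the permutations of the coordinates. Starting from the uniform density $h^{(0)}$, put
$$h^{(l)}=(1-1/n_l)\,h^{(l-1)}+f_l/n_l,\qquad h_0=\lim_lh^{(l)} .$$
These densities are symmetric, hence angular. The $f_l$ and their derivatives are bounded on compact subsets of the interior, uniformly in $l$, so $h_0$ is smooth and positive there. For $d=2$, the functions $w_1w_2Rf_l$ are uniformly bounded.

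Say that an observation has level $l$ if it is drawn from $f_l$, and level $0$ if it is drawn from $h^{(0)}$. With probability at least $2/(3e)$, the first $n_l$ observations include none of level above $l$ and exactly one of level $l$. The others are then i.i.d. from $h^{(l-1)}$. With probability at least $c$, the exceptional observation is a facet point with $z_1\le e^{-1/\beta_l}$, so that $r(z)\ge n_l$.

Let $\eta$ be given by Theorem 1(b) for $\epsilon=1$. It does not depend on $l$. If $n_l$ is large enough, then
$$\mathbb P\Big\{\Pi_{n_l}\big(F(1/(l+2),\eta)\big)\ge1-1/l\Big\}\ge c .$$
These events occur infinitely often with probability at least $c$, hence with probability one by the Hewitt-Savage zero-one law. Take $\mathcal U=F(u,\eta)^c$ with $u$ small.

Finally, $\int Rf_l\le C/\beta_l$, so Jensen's inequality gives $\int rf_l\le n_l+C$. Since $\varphi(t)=o(t)$, we may also choose $n_l$ so that $\int\varphi(r)f_l\le2^{-l}n_l$. Then $\int\varphi(r)h_0<\infty$. □

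## Appendix C. Consistency in the bi-variate case

Here $d=2$, and points are identified with their first coordinate. The *signed depth* of $w$ is $\log\{1/(2w)\}$ if $w\le1/2$, and $-\log\{1/(2-2w)\}$ otherwise. We write $x^+$ and $x^-$ for the positive and negative parts of $x$.

### Appendix C.1. Two density bounds

**Lemma 7.** *Consider step $j$ from a state $\gamma$ of signed depth $x$.*

*(a) The signed depth $\lambda$ of $\mu$ has density at most*
$$C(1+S)^\chi e^{-\chi S}\exp\{-\chi(|\lambda|-x^\pm)\},$$
*where $\pm$ is the sign of $\lambda$. If $x\ge0$, $\lambda>0$ and $\mu\le2\gamma$, then $S\le1$ and the density is at least $ce^{-\chi(\lambda-x)}$.*

*(b) Suppose that $j\ge8$ or $\gamma=1/2$, and let $0\le\vartheta\le j/4$. The law of the new signed depth, weighted by $\exp(\chi\xi+\vartheta t\mathbf 1_{S\le1})$, has density at most $Cj^C$.*

*Proof.* By symmetry, let $\gamma\le1/2$. Put $Y=\mu/\gamma$. Then $S=Y-1$ if $Y\ge1$, and $S\le1$ otherwise.

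(a) By Lemma 2, the density of $\lambda$ is $\asymp Y^\chi(1-\mu)^{\chi/\gamma-\chi}$, which is at most $CY^\chi e^{-\chi Y}(1-\mu)^\chi$. Both claims follow, because $Y=e^{x-\lambda}$ when $\lambda>0$ and $1-\mu\le e^{-|\lambda|}$ when $\lambda<0$.

(b) If $S>\min(1,j/8)$, the step moves away from $1/2$ and increases $|x|$ by $\xi$. Since $a\le8\chi j$, (A.1) gives the bound.

Otherwise, $a'=\chi$ and $a-1-\chi\ge\chi j/(2S)$. By (A.1) and Lemma 2, the weighted joint density of $(Y,t)$ is at most $Cj^\chi t^{\chi-1}e^{-jt/4}$. The new state is $\gamma\{1-t(Y-1)\}$. For fixed $t$, the derivative of its signed depth with respect to $Y$ has modulus at least $t/(1+t)$. The density is therefore at most
$$Cj^\chi\int_0^\infty t^{\chi-2}(1+t)e^{-jt/4}\,dt\le Cj^\chi ,$$
because $\chi>1$. □

### Appendix C.2. Proof of Proposition 2

The proof keeps the last components of the mixture, and replaces the earlier steps by a short sequence that begins by fitting $f=f_n$.

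The case $m=0$ is Lemma 4, so let $m\ge1$ and $L_i=L(z_i)$. Choose an integer $K_0=o(n)$ such that
$$\sqrt n+\mathcal C(f)+\sum_i\log L_i=o(K_0).$$
Then $m\log n=o(K_0)$, and factors such as $n^{Cm}$, $\prod_iL_i^C$ and $e^{C_\delta K_0}$ are $e^{o(n)}$. Let
$$Z=\int\prod_i\sum_jp_j\phi_{\alpha^j}(z_i)\,d\Pi ,$$
and let $Z^*$ be the same integral over $\{h\ge(1-\delta)f\}$. We must show that $Z\le e^{o(n)}Z^*$.

**Step 1: truncation.** The *dedicated component* of $z_i$ has weight $n^{-2}$ and parameter $(1/R(z_i),1)$, with the coordinates exchanged if $z_i>1/2$. Its cost is at most $CL_i$, and it satisfies $\phi(z_i)\ge ce^{-L_i}$. By Lemma 4, $Z\ge\exp(-C\sum_iL_i)$.

Since $\phi_\alpha\le C\nu$, the second moment of the integrand of $Z$ is at most $e^{Cm^2}$. By Lemma 3, $\mathbb E\exp(\frac\chi2\sum_j\xi_j)<\infty$. The Cauchy-Schwarz inequality then shows that, with posterior probability at least $3/4$, all states have signed depth of modulus at most
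$$D^*=C\Big(\sum_iL_i+m^2\Big).$$

Expand the product over $i$, so that each point is allocated to a component. By Lemma 1(b), the conditional posterior law of a concentration, given the allocation and the other parameters, is stochastically smaller than its prior tilted by $\nu^{2m}$. That tilted law is a truncated log-normal with log-mean $O(m)$. So, with posterior probability tending to one, every occupied component has $\log\nu\le n$. We impose both restrictions, losing at most a factor two in $Z$.

Let $I$ be the set of points allocated to a component with $\phi_\alpha(z_i)<e^{-L_i^2}$. Summing over their allocations gives a factor at most $\prod_{i\in I}e^{-L_i^2}$. The components that receive the other points are called *marks*. By Lemma 1(a), the mean $\mu$ of a mark receiving $z_i$, and its signed depth $\lambda$, satisfy
$$|\lambda|\le3L_i^3,\qquad\mu\notin[1/3,2/3]. \tag{C.1}$$
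The first bound uses $\log\nu\le n\le L_i^3$. The second uses $\nu\ge\nu_{\min}$. If $k=1$, there is thus no mark, and the corresponding term is at most $e^{o(n)}Z^*$ by Lemma 4, applied to $f$ together with all the dedicated components. Assume from now on that $k\ge2$.

**Step 2: cutting the sequence of steps.** Let $K$ be the smallest integer, at least $K_0$, such that every interval $[K,j]$ contains at most $(j-K+1)/2$ marks. Skipping successive intervals that violate this condition, as in the rising sun lemma, shows that $K\le K_0+2m$. If $K\ge k$, reset $K=k-1$ and call this the *short case*.

The *head* consists of steps $k-1,\dots,K$, and the *tail* of the remaining components. The tail depends on the head only through $\gamma^K$ and the factor $\rho_K$ in its weights.

Fix $I$, $K$, the case, and the distribution of the other points between the tail and the $M\le m$ successive marks of the head. There are $e^{o(n)}$ choices. Let $n_0$ points go to the tail and $n_g$ to mark $g$. Fix also the signed depths $\lambda_1,\dots,\lambda_M$ of these marks and the signed depth $x$ of $\gamma^K$. By symmetry, $0\le x\le D^*$.

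Let $\Psi$ be the prior density of $(\lambda_{1:M},x)$, weighted by $\rho_K^{n_0}$ and by the weight of each mark $g$ to the power $n_g$. It is summed over $k$ and over the positions of the marks compatible with the cut. Define $\Psi^*$ in the same way, with arbitrary positions, for heads that begin with the event of Lemma 4. That lemma is applied with $\delta/2$ to the sum of $f$ and the dedicated components of $I$. It suffices to prove
$$\Psi\le\exp\Big\{o(n)+C_\delta\sum_{i\in I}L_i\Big\}\,\Psi^* . \tag{C.2}$$
Indeed, the kernels and concentrations of the marks, and the integral over the tail, enter $Z$ and $Z^*$ in the same way. In $Z^*$, each point of $I$ has likelihood at least $cn^{-2}e^{-L_i}$. The factor $\prod_{i\in I}e^{-L_i^2}$ absorbs all the losses due to $I$.

**Step 3: describing the head.** Suppose we are not in the short case, so that step $K$ is not a mark. Split the head into blocks $0,\dots,M$, where block $g\ge1$ begins with mark $g$. By the choice of $K$, all steps of block $g$ have index at least
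$$i_g=K+2(M-g).$$
Let $x_g$ be the signed depth of the state at the start of block $g$, and let $x_{M+1}=x$. Let $\Xi_g$ be the sum of the $\xi_j$ over block $g$, and $S_{(g)}$ the value of $S$ at mark $g$. Put
$$U=\sum_{j\ge K}t_j\mathbf 1_{S_j\le1},\qquad V=3+\max_g\log(1+S_{(g)}),$$
with $V=3$ if $M=0$.

A step can decrease the positive or negative part of the signed depth only if $S_j\le1$, and then by at most $t_j$. Together with (1), this gives, for $g'\ge g$,
$$x_g^-\le U,\qquad x_g^+\le x_{g'}^++U,\qquad x_{g+1}^+\le x_g^++\Xi_g .$$
Also $\lambda_g^+\ge x_g^+-\log(1+S_{(g)})$, because $\mu\le(1+S)\gamma$.

Set $y_0=3\log n$ and $y_g=\max\{y_0,\min_{g'\ge g}x_{g'}^+-V\}$, rounded down so that $y_g-y_0$ is a multiple of $1/n$. With $G_g=y_{g+1}-y_g$ for $g<M$, the preceding inequalities yield
$$0\le G_g\le\Xi_g+1/n,\qquad x_g^\pm\le y_g+U+V+1, \tag{C.3}$$
$$y_g\le\min(\lambda_g,x)-3\quad\text{whenever } y_g>y_0 . \tag{C.4}$$

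For $g<M$, let $\ell_g=\log L_i$, where $z_i$ is a point of mark $g+1$. Let $\ell_M=\log D^*$. Then $\ell_g\ge\frac13\log n$ and $\sum_g\ell_g=o(K_0)$. By (C.1) and (C.4), $y_{g+1}-y_0\le3e^{3\ell_g}$ for $g<M$.

For $g<M$, let $\sigma_g$ be the maximum of $S$ over block $g$, rounded up and then clipped to $[\lceil C_0\ell_g\rceil,n]$. Here $C_0$ is a large constant, and an empty block is given the lower value. Put $\sigma_M=n$. The vector $(y_g,\sigma_g)_{g\le M}$ is the *label* of the head. It takes $e^{o(n)}$ values. To each label we attach
$$a_g=a(i_g,\sigma_g),\qquad\tau_g=\frac{1-e^{-G_g}}{\sigma_g},\qquad\omega_g=\prod_{g'<g}(1+\tau_{g'})^{-1},$$
$$\Omega=\omega_M^{n_0}\prod_{g=1}^M\omega_g^{n_g}\;\exp\Big\{-\chi\sum_{g=1}^M(|\lambda_g|-y_g)-\sum_{g<M}(\chi\sigma_g+a_gG_g)-\chi(x-y_M)\Big\}.$$

**Step 4: each label contributes at most $e^{o(n)}\Omega$ to $\Psi$.** Fix a label, $k$, and the positions of the marks.

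*Weights.* In a block $g<M$ with $\sigma_g<n$,
$$\prod_j(1+t_j)\ge1+(1-e^{-\Xi_g})/\sigma_g\ge1+\tau_g-1/n .$$
The final bound is trivial when $\sigma_g=n$. So mark $g$ has weight at most $C\omega_g$, and $\rho_K\le C\omega_M$.

*Displacements.* Put $s_g=a_g-e^{-3\ell_g}$, and note that $a_g\le\chi n$ and $a_M=\chi$. By (C.3),
$$1\le Ce^{s_g\Xi_g-a_gG_g}\quad(g<M),\qquad1\le Ce^{s_M\Xi_M-\chi(x-y_M)+\chi(U+V)} .$$
We insert these factors.

*Marks.* By Lemma 7(a) and (C.3), the density of $\lambda_g$ is at most
$$C(1+S_{(g)})^\chi e^{-\chi S_{(g)}}\,e^{-\chi(|\lambda_g|-y_g)+\chi(U+V)} .$$
In total, $U+V$ appears with coefficient $\vartheta=\chi(M+1)=o(K)$. Since $(1+S)^{2\vartheta}\le(1+n)^{2\vartheta}e^{\chi(S-n)^+}$, we have
$$e^{\vartheta V}\prod_g(1+S_{(g)})^\chi e^{-\chi S_{(g)}}\le n^{Cm}\prod_ge^{-\chi\min(S_{(g)},n)} .$$

*Integration.* It remains to integrate the last product together with the factors
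$$Q_j=\exp(s_g\xi_j+\vartheta t_j\mathbf 1_{S_j\le1}),\qquad j\text{ in block }g .$$
Call a value $S$ *allowed* in block $g$ if $S\le\sigma_g$ or $\sigma_g=n$. Under the given label, only allowed values occur, and they satisfy $a(j,S)\ge a_g$. Let $\sigma^*=\min(\sigma_g,i_g/2)$, so that $\sigma^*\ge C_0\ell_g$ and $s_g\le\chi i_g/\sigma^*$. By (1) and (A.3),
$$\mathbb E(Q_j\mid S)\le\begin{cases}1+C(S/\sigma^*+\vartheta/K)&\text{if } S\le\sigma^*/4,\\ (a_ge^{3\ell_g})^C\le e^{C\ell_g}&\text{if } S>\sigma^*/4\text{ is allowed.}\end{cases}$$
By Lemma 2, the second case has probability at most $Ce^{-\sigma^*/4}$. For $C_0$ large, an unmarked step thus contributes at most $1+o(1)$, uniformly, and a mark contributes at most $e^{C\ell_g}$. Step $K$, whose end point is fixed, contributes at most $n^C$ by Lemma 7(b).

We finally extract the factor $e^{-\chi\sigma_g}$ for each $g<M$. If $\sigma_g$ has its lowest value, this costs only $e^{C\ell_g}$. Otherwise some step of the block has $S>\sigma_g-1$. If that step is the mark, the factor comes from $e^{-\chi\min(S_{(g)},n)}$. If not, the step can be chosen in at most $k$ ways, and by Lemma 2 it contributes at most $e^{C\ell_g-\chi\sigma_g}$.

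The total is at most $e^{o(n)}k^M(1+o(1))^k\,\Omega$. There are at most $k^M$ positions for the marks, and
$$\sum_kq^kk^{2M}(1+o(1))^k\le(Cm)^{2m}.$$
Hence $\Psi\le e^{o(n)}\Omega$ for some label satisfying (C.4).

In the short case, the head is a single step from $1/2$. If it is unmarked, Lemma 7(b) gives $\Psi\le n^Ce^{-\chi x}$. If it is a mark, then $S\ge1/3$ by (C.1), and Lemma 7(a) with (A.1) gives $\Psi\le n^Ce^{-\chi|\lambda_1|-\chi x}$. So the same conclusion holds, with all $y_g=y_0$ and $\sigma_0=4$.

**Step 5: a new head that realizes $\Omega$.** Let $g_0$ be the last index with $y_g=y_0$. Below, each mark is placed with its prescribed mean and with $t\in[n^{-2},2n^{-2}]$. It will always have $S\le1$, so the condition on $t$ costs $n^{-C}$ by (A.2).

1. Begin with the event of Lemma 4. It leaves a weight at least $\delta/2$ and a state in $[\delta/4,1-\delta/4]$.

2. Move to within $0.01$ of $0.35$, and place the marks $g\le g_0$ with $\lambda_g>0$. Then move to within $0.01$ of $0.65$, and place those with $\lambda_g<0$. Each of these two moves uses two steps of the kind described first in the proof of Lemma 5(b), one towards $1$ and one back. It costs $e^{-C_\delta K_0}$ and has $\sum t\le C_\delta$. By Lemma 7(a), each mark has density at least $n^{-C}e^{-\chi(|\lambda_g|-y_0)}$.

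3. If $g_0=M$, go to signed depth $x$ by Lemma 5(b), and stop. Otherwise, use that lemma to reach a signed depth in $[y_0,y_0+1/2]$.

4. For $g=g_0,\dots,M-1$, make step $i_g$ on the event $E_{\sigma_g}$, with $\xi\in[G_g+1/n,G_g+2/n]$. Then place mark $g+1$ at index $i_g-1$. The accumulated error in the signed depth stays below one. So the state is below $n^{-2}$, and by (C.4) each of these marks has $\mu\le\gamma$. By Lemma 5(a), step $i_g$ has probability at least $n^{-C}e^{-\chi\sigma_g-a_gG_g}$, and $t\le\tau_g+2/n$. By Lemma 7(a), the mark has density at least $n^{-C}e^{-\chi(\lambda_{g+1}-y_{g+1})}$.

5. Make step $K$ on the event $E_K$, ending at $x$. By (C.4) and Lemma 5(a), this has density at least $e^{-CK-\chi(x-y_M)}$.

We choose $k$ so that the last of these steps has index $K$. Then $k\le2K_0$, which justifies the costs above, and $k$ has prior probability $e^{-o(n)}$. Mark $g$ has weight at least $c_\delta n^{-2}\omega_g$, and $\rho_K\ge c_\delta\omega_M$. Multiplying the bounds gives
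$$\Psi^*\ge\exp\Big\{-o(n)-C_\delta\sum_{i\in I}L_i\Big\}\,\Omega .$$
This proves (C.2). □

### Appendix C.3. Proof of Theorem 3

Let $z_{1:m}$ be the observations among $W_{1:n}$ with $L>n^{1/3}$, and let $\mathcal G$ index the others. Since $\int rh_0<\infty$, the strong law of large numbers gives $\sum_ir(z_i)=o(n)$ almost surely. In particular $m=o(n)$. Put $\Pi'=\Pi(\cdot\mid z_{1:m})$.

Given $\mathcal G$ and $z_{1:m}$, the remaining observations are i.i.d. from $h_0$ conditioned on $\{L\le n^{1/3}\}$, an event whose probability tends to one. Fix a weak neighborhood $\mathcal U$ of $h_0$. By Lemma 6 and the Borel-Cantelli lemma, almost surely for large $n$,
$$\int_{\mathcal U^c}\prod_{j\in\mathcal G}\frac h{h_0}(W_j)\,d\Pi'\le e^{-c_0n/2}. \tag{C.5}$$

To bound the denominator, let
$$\psi_n=\sum_{0\le l\le n^{1/3}}\frac{\mathrm{diri}(\cdot\mid e^{-l},1)+\mathrm{diri}(\cdot\mid1,e^{-l})}{4(l+1)^2}.$$
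This function is symmetric, with mass below one. Keeping only the term $l=\lfloor\log R\rfloor$ shows that
$$\psi_n\ge\psi:=\frac c{w_1w_2RL^2}\qquad\text{on }\{L\le n^{1/3}\}.$$
By (4) and $\int rh_0<\infty$, the function $\log_+(h_0/\psi)$ is integrable under $h_0$.

Fix $\delta\le1/100$. Bernstein polynomials with non-negative coefficients approximate $h_0$ in $L^1$. By dominated convergence, one of them, say $f^0$, satisfies
$$\|f^0-h_0\|_1\le\delta/2,\qquad\int h_0\log_+\frac{h_0}{(1-4\delta)f^0+\delta\psi}\le5\delta .$$
Then $f_n=(1-4\delta)f^0+\delta\psi_n$ is $\delta$-admissible, with $\mathcal C(f_n)=O(n^{2/3})$. By Proposition 2 and the strong law of large numbers, almost surely,
$$\int\prod_{j\in\mathcal G}\frac h{h_0}(W_j)\,d\Pi'\ge e^{-o(n)}\prod_{j\in\mathcal G}\frac{(1-\delta)f_n}{h_0}(W_j)\ge e^{-7\delta n-o(n)} .$$
Taking $7\delta<c_0/2$ and comparing with (C.5) gives $\Pi_n(\mathcal U^c)\to0$ almost surely. The weak neighborhoods of $h_0$ have a countable base, which completes the proof. □
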